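# Between Advance and Spot Selling in Queueing Systems: the Value of a Public Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhan compare two ways of selling at a single price in an unobservable M/M/1 queue with uniformly distributed waiting costs. Under advance selling, customers buy before they learn the service valuation and capacity. Under spot selling, they buy afterwards. We let the seller commit to any public forecast in between. If valuation and capacity are positively quadrant dependent, which covers independence and either source of uncertainty alone, then one price and a suitable forecast earn at least 3/4 of the revenue of state-contingent pricing. The constant is best possible even with fixed capacity and two valuations, whereas advance and spot selling guarantee no positive fraction. For fixed capacity, we find an optimal forecast for every bounded valuation distribution. It pools the middle valuations, announces the high ones, and uses low ones for false announcements of high ones. Under arbitrary dependence, the worst-case fraction is $(1+o(1))\ln\Lambda/\Lambda$, where $\Lambda$ is the logarithm of the ratio of the largest to the smallest valuation.

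## 1 Introduction

An operator that sells tickets for a congested service often knows more about the day of the visit than its customers do. A ski resort has its own snow measurements, and a theme park has its staffing and maintenance schedules. Such operators can keep the ticket price fixed and publish a rating of the conditions. What the rating reveals is then part of the selling strategy.

Liu and Zhan [11] study the two extreme choices. Under *advance selling*, customers pay with no information about the valuation or the capacity, and they may stay away if conditions turn out to be poor. Under *spot selling*, they pay with full information. In both cases the price cannot depend on the state. Advance selling is better when only the valuation is uncertain, and spot selling is better when only the capacity is.

We ask what the seller should reveal when it is not confined to these extremes, and how much of the revenue lost by fixing the price can be recovered. The customers' option to stay away is central to the answer. Suppose that "excellent day" is announced on all excellent days and on equally many days so poor that the marginal buyer stays at home. She then pays for two tickets per visit. False announcements thus raise the effective price of good days without changing the posted price. Their use is limited because the poor days are scarce and could have earned revenue of their own.

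We assume that the seller observes the state and can commit to its forecasting rule. Our findings are as follows.

(i) With fixed capacity, an optimal forecast has at most three regions. It pools the middle valuations, announces the high ones, and in low states either imitates a high state or sells nothing (Proposition 1). With fixed valuation, spot selling is optimal (Proposition 3).

(ii) Our main result is that, under positive quadrant dependence, a single price with a forecast earns at least $3/4$ of the revenue of state-contingent pricing (Proposition 4). The price is $3/4$ of the average state-contingent price. The constant is tight within the two-point valuation model of [11]. For general valuation distributions, the better of advance and spot selling has no constant guarantee (Proposition 2).

(iii) With independent sources, always disclosing capacity can cost up to a quarter of the optimal revenue, and never more (Proposition 5).

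(iv) Without a dependence assumption there is no constant guarantee, and we determine the asymptotic worst case, including its leading constant (Proposition 6).

### Related Literature

On the queueing side, we use the unobservable queue of Edelson and Hildebrand [4] in the form given in [11], which adds congestion to the advance-selling problem of Xie and Shugan [14]. Lingenbrink and Iyer [10] show that, for identical customers, a fixed price with an optimal signal about the queue length earns as much as state-dependent pricing. The idea that information can replace price changes in a queue comes from their work. Here customers differ in waiting costs and the state is exogenous, and the equivalence fails. Guo et al. [6] study when to disclose the queue under uncertain service quality.

On the information-design side, we follow the commitment model of Kamenica and Gentzkow [7], including their device of diluting good news with false positives. Kolotilin, Corrao and Wolitzky [8] develop duality for nonlinear persuasion and give conditions under which extreme states are pooled. That pattern also appears in the stress tests of Goldstein and Leitner [5]. Proposition 1 is in this spirit. The main theory in [8] assumes a receiver's marginal utility that is smooth and strictly increasing in the state, and balking destroys both properties, so we argue directly. Drakopoulos, Jain and Randhawa [3] use personalized availability information to induce early purchases.

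The closest revenue guarantee that we know is due to Agrawal, Feng and Tang [1, Theorem 3.1]. They assume valuations that are linear in a one-dimensional quality and affine in the customer's type. A single price then earns half of the contingent-pricing benchmark even without disclosure, and optimal disclosure does not improve this worst case. Ticket values in the queue are not linear in the state, and disclosure can multiply revenue by an unbounded factor. Our guarantee needs no linearity, allows a multidimensional state, and gives a condition under which the fraction is $3/4$. Cai, Li and Wu [2] obtain a tight $1/2$ for a different problem, in which one buyer is offered several products at a uniform price.

## 2 Model and Analysis

Potential customers arrive at an unobservable M/M/1 queue at rate $\lambda$. They share a valuation $v$, and their waiting costs $c$ are uniform on $[0,1]$. The service rate is $\mu$. The state $\omega=(v,\mu)$ has an arbitrary distribution $\Pi$ on $[v_l,v_h]\times[\mu_l,\mu_h]$, where $v_l,\mu_l>0$. As in [11], capacity is scarce, meaning $\mu_h\le\lambda$. We write $E[X;A]$ for $E[X\mathbf 1_A]$.

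The seller first commits to a price $p>0$ and a *forecast*, which is a possibly random rule that maps the state to a public message $S$. Customers see $S$ and decide whether to buy a nonrefundable ticket. Sales then close, the state becomes public, and ticket holders join or balk. We compare four optimal revenue rates.

- **Advance Selling** ($R_a^*$): the message is constant.
- **Spot Selling** ($R_s^*$): the message is the state.
- **Forecast Selling** ($R_f^*$): the supremum over all prices and forecasts.
- **Contingent Pricing** ($R_c^*$): the benchmark in which the state is public and the price may depend on it.

Suppose that the types $c\le T$ hold tickets, so that sales are $q=\lambda T$. If all of them join, the marginal holder's waiting cost is

$$h(q,\mu)=\frac{q}{\lambda(\mu-q)},$$

with $h=\infty$ for $q\ge\mu$. If $h\le v$, all holders do join. Otherwise the marginal holder balks. Her ticket is therefore worth

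$$P(q,\omega)=[v-h(q,\mu)]^+ .$$

A ticket's expected value decreases in $c$, so purchases have a cutoff form. The function $q\mapsto E[P(q,\omega)\mid S]$ is continuous, strictly decreasing where positive, and zero at $q=\lambda$. Equilibrium sales are thus unique:

$$q_S=\max\{q\ge0:\ E[P(q,\omega)\mid S]\ge p\},\qquad \max\emptyset:=0. \tag{1}$$

The marginal buyer is indifferent whenever $q_S>0$, so

$$p\,q_S=E[\,q_SP(q_S,\omega)\mid S\,]. \tag{2}$$

In a known state, $qP(q,\omega)$ is maximized at the *ideal sales* $y$, with *ideal price* $x=P(y,\omega)$. The first-order condition gives, as in [11],

$$x=p^*(v)=\frac{1+\lambda v-\sqrt{1+\lambda v}}{\lambda},\qquad y=\mu\rho(v),\qquad \rho(v)=1-\frac1{\sqrt{1+\lambda v}}.$$

Both $p^*$ and $\rho$ are increasing, and $v/2<x<v$. The benchmark is

$$R_c^*=E[xy]=E\left[\frac{\mu(\sqrt{1+\lambda v}-1)^2}{\lambda}\right].$$

**Lemma 1.** *(a) We have $\max\{R_a^*,R_s^*\}\le R_f^*\le R_c^*$.*

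*(b) Suppose that each message carries a sales target $Z\ge0$ such that $E[P(Z,\omega)\mid S]\ge p$ whenever $Z>0$. Then $q_S\ge Z$, and revenue is at least $pE[Z]$. If the message is $Z$ itself, it suffices that*

$$E[P(Z,\omega);Z\in B]\ge p\Pr(Z\in B)\quad\text{for all Borel } B\subseteq(0,\infty). \tag{3}$$

**Proof.** Advance and spot selling use particular forecasts. The upper bound follows from (2) and $qP(q,\omega)\le xy$. Part (b) follows from (1). $\square$

### 2.1 Uncertain Valuation

In this subsection $\mu$ is fixed. We write $h(q)=h(q,\mu)$ and, for $0\le k<\mu$, define

$$q^{k}(v)=\mu-\sqrt{\frac{\mu(\mu-k)}{1+\lambda v}}.$$

For $k=0$ this equals the ideal sales.

**Forecast Selling.** The next result applies at every price at which sales are possible. Hence nothing is lost by restricting attention to these forecasts when the price is optimized.

**Proposition 1.** *Fix $\mu$ and a price $p$ with $\Pr(v>p)>0$. There are thresholds $v_0\le v_1$, a constant $k\ge0$, and a revenue-maximizing forecast of the following form.*

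1. *All states with $v_0<v<v_1$ send one common message.*
2. *Each state $v>v_1$ sends the message "$v$", which sells $q^{k}(v)$.*
3. *States with $v<v_0$ send either a message that sells nothing or a message from part 2. They do so with frequencies that make "$v$" true with probability $p/(v-h(q^{k}(v)))$.*

*Regions may be empty, and an atom at a threshold may be split between regions.*

**Proof.** Let $\bar q$ solve $h(\bar q)=v_h$, so that sales never exceed $\bar q$. Write $m=v-h(q)$. A *plan* is a joint law of the valuation $v$ (with its given marginal), a quantity $q\in[0,\bar q]$, and a role in $\{\mathrm L,\mathrm M,\mathrm H\}$, such that $m\ge p$ in role H. Consider the following linear program over plans:

$$\max\ E[pq;\mathrm M]+E[mq;\mathrm H]\quad\text{s.t.}\quad E[m-p;\mathrm M]\ge0,\qquad p\Pr(\mathrm M)+E[m;\mathrm H]\le p. \tag{4}$$

*Step 1: every forecast yields a feasible plan whose value is its revenue.* Put $q=q_S$, and assign role L if $q_S=0$. For a message with $q_S>0$, let

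$$a=E\big[[m-p]^+\mid S\big],\qquad d=E[p-m;\,0<m\le p\mid S].$$

Indifference of the marginal buyer gives $a=d+p\Pr(m\le0\mid S)$. Assign L if $m\le0$, and M if $0<m\le p$. If $m>p$, assign M with probability $d/a$ and H otherwise. Then

$$E[m-p;\mathrm M\mid S]=0,\qquad E[m-p;\mathrm H\mid S]=p\Pr(\mathrm L\mid S). \tag{5}$$

The second identity says that $p\Pr(\mathrm M\mid S)+E[m;\mathrm H\mid S]=p$. So the plan is feasible and has value $pE[q_S]$.

*Step 2: multipliers.* Plans form a weakly compact convex set, and the objective and constraints in (4) are continuous and affine. An optimal plan therefore exists. Both constraints hold strictly if we give role M and $q=0$ to half of the mass on $\{v>p\}$, and role L to everything else. By the Lagrange multiplier theorem [12, §8.3], there are multipliers $\gamma,k\ge0$ for the two constraints such that every optimal plan maximizes the Lagrangian over all plans. Thus, given $v$, an optimal plan almost surely selects an admissible role and quantity of highest score, where the scores are

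$$\mathrm L:\ 0,\qquad \mathrm M:\ p(q-k)+\gamma(m-p),\qquad \mathrm H:\ (q-k)m .$$

Relabeling H as M where $m=p$ changes nothing in (4). We may therefore assume that $m>p$ in role H.

*Step 3: the roles are ordered.* In role M, the quantity maximizes $pq-\gamma h(q)$ on $[0,\bar q]$. The maximizer $q_M$ is unique and does not depend on $v$. So the best M score is an affine function $\ell(v)$ with slope $\gamma$. If $\gamma=0$, then $q_M=\bar q$ and $m\le0$ in role M, and the first constraint forces $\Pr(\mathrm M)=0$. If $\gamma>0$ and M is optimal at $v$, then $\ell(v')>0$ for all $v'>v$, so L is not optimal at $v'$.

Now suppose that $(\mathrm H,q)$ is optimal at $v$, with $m>p$. Its score exceeds that of $(\mathrm M,q)$ by $(q-k-\gamma)(m-p)$, so $q-k\ge\gamma$. We have $q<\bar q$ because $m>0$. We also have $q>0$, since otherwise $k=0$ and a small positive quantity would score more. The first-order condition $m=(q-k)h'(q)$ therefore holds, and it rearranges to

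$$q=q^{k}(v). \tag{6}$$

At $v'>v$, the score of $(\mathrm H,q)$ is higher by $(q-k)(v'-v)\ge\gamma(v'-v)$, so it is at least $\max\{0,\ell(v')\}$. Its derivative in $q$ is now $v'-v>0$, so a slightly larger quantity scores strictly more. Hence only H is optimal at $v'$. The roles thus appear in the order L, M, H, which defines $v_0$ and $v_1$.

*Step 4: the optimal plan yields a forecast.* In role M, send a common message with target $q_M$. In role H, send "$v$" with target $q^{k}(v)$. Define

$$\sigma(dv)=(m/p-1)\Pr(v\in dv,\mathrm H).$$

By the second constraint, $\sigma$ has mass at most $\Pr(\mathrm L)$. In role L, draw a message "$v$" from the subprobability measure $\sigma/\Pr(\mathrm L)$, and with the remaining probability send a message with target $0$.

The message "$v$" then comes from role H with probability $p/m$, so it satisfies the condition of Lemma 1(b). The common message satisfies that condition by the first constraint. Revenue is therefore at least the value of (4). By Step 1, no forecast earns more. So this forecast is optimal, and almost every message sells exactly its target. $\square$

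**Revenue Comparison.** We next compare the regimes with one another and with the benchmark.

**Proposition 2.** *Let capacity be fixed.*

*(a) If the valuation distribution has no atoms, and some ticket holders balk with positive probability under optimal advance selling, then $R_f^*>R_a^*$.*

*(b) There are valuation distributions for which $\max\{R_a^*,R_s^*\}/R_c^*$ is arbitrarily small.*

*(c) For every $\varepsilon>0$, there is a two-point valuation distribution with $R_f^*\le(3/4+\varepsilon)R_c^*$.*

**Proof.** (a) Apply Step 1 above to optimal advance selling. The resulting plan has a constant quantity, and $\Pr(\mathrm H)>0$ by (5). If the plan were optimal, (6) would hold almost surely in role H. But $q^{k}$ is strictly increasing, so (6) holds for at most one valuation, and that valuation has probability zero.

For (b) and (c), rescaling valuations and quantities lets us take $\lambda=\mu=1$.

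(b) Let $v\in[\varepsilon,1]$ satisfy $\Pr(v\ge t)=\varepsilon^2/t^2$ on that interval. Then $tE[v-t]^+\le\varepsilon^2$ for all $t\ge0$. Since $h(q)\ge q$, advance selling earns at most $qE[v-q]^+\le\varepsilon^2$. Spot sales are at most $[v-p]^+$, so spot selling also earns at most $\varepsilon^2$. However,

$$R_c^*=E\left[\frac{v^2}{(1+\sqrt{1+v})^2}\right]\ge\frac{E[v^2]}6=\frac{\varepsilon^2\,(1+2\ln(1/\varepsilon))}{6}.$$

(c) Let $v=K>3$ with probability $2/K$, and $v=3$ otherwise. Then

$$R_c^*=1-\frac2K+\frac2K\left(\sqrt{1+K}-1\right)^2\longrightarrow3\qquad(K\to\infty).$$

In the low state, $P=[4-1/(1-q)]^+\le4(1-q)$ for $q<1$. In the high state, $P\le K$. Take any price and forecast with $s=\Pr(q_S>0)>0$, and let $u=E[q_S\mid q_S>0]<1$. Indifference of the marginal buyer gives

$$ps=E[P(q_S,\omega);q_S>0]\le4s(1-u)+2\le6-4u .$$

Revenue is $psu\le u(6-4u)\le9/4$. $\square$

### 2.2 Uncertain Capacity

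When only capacity is uncertain, the ranking in [11] extends to all forecasts.

**Proposition 3.** *If the valuation is fixed, then $R_s^*=R_f^*=R_c^*$ for every capacity distribution.*

**Proof.** The ideal price $p^*(v)$ is the same in all states, so spot selling at that price earns $R_c^*$. Now apply Lemma 1(a). $\square$

### 2.3 Uncertain Valuation and Capacity

We now show that the loss in Proposition 2(c) is the worst possible for a large class of joint distributions. Define

$$\delta=\inf_{z:\ \Pr(y\ge z)>0}\ \frac{E[x\mid y\ge z]}{E[x]}\ \le 1 .$$

Thus $\delta=1$ means that learning that ideal sales are high never lowers the expected ideal price. This is positive expectation dependence in the sense of Wright [13].

Recall that $v$ and $\mu$ are *positively quadrant dependent* [9] if $\Pr(v>a,\mu\ge b)\ge\Pr(v>a)\Pr(\mu\ge b)$ for all $a,b$. This holds if they are independent or if either is constant. It also holds if both increase with a common factor such as the weather.

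**Lemma 2.** *If $v$ and $\mu$ are positively quadrant dependent, then $\delta=1$.*

**Proof.** Fix $z$, take $a$ with $0<\Pr(v>a)<1$, and let $b=z/\rho(a)$. Since $\rho$ is increasing,

$$\Pr(y\ge z\mid v>a)\ge\Pr(\mu\ge b\mid v>a)\ge\Pr(\mu\ge b\mid v\le a)\ge\Pr(y\ge z\mid v\le a).$$

So $\operatorname{Cov}(\mathbf 1\{v>a\},\mathbf 1\{y\ge z\})\ge0$ for every $a$. Integrating against $dp^*(a)$ gives $\operatorname{Cov}(x,\mathbf 1\{y\ge z\})\ge0$. $\square$

**Proposition 4.** *Suppose that $\delta>1/4$, and let $\beta=1-1/(4\delta)$. At the price $p=\beta E[p^*(v)]$, some forecast earns at least $\beta R_c^*$. In particular, if $v$ and $\mu$ are positively quadrant dependent, then*

$$R_f^*\ \ge\ \tfrac34\,R_c^*,$$

*and the price $\tfrac34E[p^*(v)]$ achieves this bound. No larger constant is valid, even for fixed capacity and two valuations.*

**Proof.** Put $\xi=x/E[x]$, and define a probability measure $\nu(B)=E[\xi;y\in B]$. We construct a target $Z$ that has law $\nu$ and satisfies (3). By Lemma 1(b), publishing it earns at least

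$$pE[Z]=\beta E[x]\,E[\xi y]=\beta R_c^*.$$

Call a state *weak* if $\xi<\beta$, and *strong* otherwise. A weak state cannot support its ideal sales at price $p$, so it needs help from a strong state.

*Step 1: there is enough help.* For every $\xi\ge0$,

$$(1-\beta)[\xi-\beta]^+-\xi\,[\beta-\xi]^+\ \ge\ (1-\beta)(\xi-\delta). \tag{7}$$

For $\xi\ge\beta$, this holds because $\delta-\beta=(2\delta-1)^2/(4\delta)\ge0$. For $\xi<\beta$, the left side minus the right side equals $(\xi-\frac12)^2$, because $(1-\beta)\delta=\frac14$.

Define a surplus measure and a deficit measure on states by

$$A=(1-\beta)[\xi-\beta]^+\,\Pi,\qquad D=\xi\,[\beta-\xi]^+\,\Pi .$$

Integrating (7) over $\{y\ge z\}$ and using the definition of $\delta$, we get $A(y\ge z)\ge D(y\ge z)$ for all $z$.

Under each measure, list the states in decreasing order of $y$, breaking ties at random, and match equal masses from the top. This gives a measure $\kappa$ on pairs $(\omega,\omega')$ whose first marginal is $D$ and whose second marginal is at most $A$. Using primes for the values at $\omega'$, we have $\kappa$-almost everywhere

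$$y\le y'\qquad\text{and}\qquad \xi<\beta<\xi'.$$

*Step 2: a partial assignment.* Define a measure $\pi$ on pairs (state, target) as the sum of two parts.

- Each strong state $\omega$ puts mass $\beta\,\Pi(d\omega)$ on $(\omega,y)$.
- Each matched pair puts mass $\dfrac{\xi'-\beta}{(\xi'-\xi)(\beta-\xi)}\,d\kappa$ on $(\omega,y)$ and mass $\dfrac{1}{\xi'-\xi}\,d\kappa$ on $(\omega',y)$.

The two masses of a matched pair sum to $d\kappa/(\beta-\xi)$, and the average of $\xi$ and $\xi'$ with these weights is $\beta$.

The state marginal of $\pi$ is at most $\Pi$. On weak states it is at most $D/(\beta-\xi)=\xi\,\Pi\le\Pi$. On strong states the first part uses $\beta\Pi$. The second part uses at most $(1-\beta)\Pi$, because $1/(\xi'-\xi)\le1/(\xi'-\beta)$ and the second marginal of $\kappa$ is at most $A$.

The target marginal of $\pi$ is at most $\nu$, since

$$\pi(\text{target}\in B)=\beta\Pr(\xi\ge\beta,\,y\in B)+E[\xi;\,\xi<\beta,\,y\in B]\le\nu(B).$$

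Weighting each point by the value of $\xi$ in its state gives

$$\int_{\text{target}\in B}\xi\,d\pi=\beta E[\xi;\,\xi\ge\beta,\,y\in B]+\beta E[\xi;\,\xi<\beta,\,y\in B]=\beta\nu(B). \tag{8}$$

*Step 3: completion.* The unused parts of $\Pi$ and $\nu$ have equal mass. Couple them independently and add the result to $\pi$. This is a joint law of $(\omega,Z)$ with marginals $\Pi$ and $\nu$, and hence a forecast.

Under $\pi$, the target never exceeds the ideal sales of the state, so $P(Z,\omega)\ge x$. On the added part, $P(Z,\omega)\ge0$. By (8),

$$E[P(Z,\omega);Z\in B]\ge E[x]\,\beta\nu(B)=p\Pr(Z\in B),$$

which is (3). The remaining claims follow from Lemma 2 and Proposition 2(c). $\square$

**Remark:** Together with Proposition 2(b), this shows that a forecast can multiply the better of the advance and spot revenues by an arbitrarily large factor.

**Remark:** Only Lemma 2 and the tight example use the M/M/1 formulas. The construction needs only that sales obey (1), that $P$ is nonnegative and nonincreasing in $q$, and that $x=P(y,\omega)$. The bound $1-1/(4\delta)$ therefore holds for other queues and waiting-cost distributions with these properties, and for a monopolist whose customers have nonnegative values and are ranked in the same order in every state. In each case $\delta$ is computed from that market's ideal prices and sales.

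## 3 Further Results under Two Uncertainty Sources

### 3.1 Independent Sources

The results of [11] suggest disclosing capacity and concealing valuation. This can be valuable. In their example with $\lambda=2$ and $v,\mu$ independent and uniform on $[0.55,1.45]$, advance and spot selling each earn about $0.236$. Publishing $\mu$ alone, with price $p^*(1)$ and target $\mu\rho(1)$, earns at least $2-\sqrt3\approx0.268$.

Section 2 shows that concealing the valuation can be far from optimal. Disclosing capacity can also be a mistake, because uncertainty about capacity lets the seller announce the ideal sales without revealing the valuation.

**Proposition 5.** *Let $v$ and $\mu$ be independent.*

*(a) If $\mu$ has density proportional to $\mu^{-2}$ on $[\mu_l,\mu_h]$, then*

$$\frac{R_f^*}{R_c^*}\ge1-\frac{\ln(\rho(v_h)/\rho(v_l))}{\ln(\mu_h/\mu_l)} .$$

*(b) Let $R_d^*$ be the optimal revenue among forecasts that always disclose $\mu$. For all capacity distributions, $R_d^*\ge\frac34R_f^*$, and the constant is best possible.*

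**Proof.** (a) Write the density as $C\mu^{-2}$, and let $I=[\mu_l\rho(v_h),\,\mu_h\rho(v_l)]$. If $I$ has no interior, the claim is trivial. Otherwise, the conditional density of $y$ given $v$ equals $C\rho(v)/y^2$ on $I$. So $E[x\mid y]$ is constant on $I$, with value $p:=E[x\rho(v)]/E[\rho(v)]$. The target $Z=y\mathbf 1\{y\in I\}$ satisfies (3) at this price, and

$$pE[Z]=C\,E[x\rho(v)]\ln\frac{\mu_h\rho(v_l)}{\mu_l\rho(v_h)},\qquad R_c^*=C\,E[x\rho(v)]\ln\frac{\mu_h}{\mu_l}.$$

Dividing gives the claim.

(b) The ticket value depends on $q$ and $\mu$ only through $q/\mu$. Disclose $\mu$ and use the fixed-capacity forecast of Proposition 4, with targets scaled in proportion to $\mu$. Its price does not depend on $\mu$. Hence $R_d^*\ge\frac34R_c^*\ge\frac34R_f^*$.

For tightness, let $\lambda=\mu_h=1$. Take the valuations of Proposition 2(c) and the capacities of part (a). Conditioning on $\mu$ gives $R_d^*\le\frac94E[\mu]$. Letting $\mu_l\to0$ and then $K\to\infty$, part (a) gives $R_f^*/E[\mu]\to3$. $\square$

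### 3.2 Arbitrary Dependence

Some restriction on dependence is needed for a constant guarantee. Let $\Gamma(\Lambda)$ be the infimum of $R_f^*/R_c^*$ over all instances with $\ln(v_h/v_l)\le\Lambda$.

**Proposition 6.** *As $\Lambda\to\infty$, we have $\Gamma(\Lambda)=(1+o(1))\dfrac{\ln\Lambda}{\Lambda}$.*

**Proof.** *Lower bound.* Let $G$ be an event on which $x\ge p$, and suppose that $E[x;G]\le p$. We claim that some forecast earns at least $E[xy;G]$ at price $p$.

On $G$, announce $Z=y$. Outside $G$, announce false targets according to the measure $B\mapsto E[x/p-1;\,G,\,y\in B]$, whose mass is at most $1-\Pr(G)$, and otherwise announce $0$. For $B\subseteq(0,\infty)$,

$$p\Pr(Z\in B)=E[x;\,G,\,y\in B]\le E[P(Z,\omega);Z\in B].$$

Lemma 1(b) proves the claim.

Since $v/2<x<v$, the values of $\ln x$ lie in an interval of length $\Lambda+1$. Cut it into at most $(\Lambda+1)/b+1$ intervals of length at most $b$. This partitions the states into events $G_j$ on which $p_j\le x\le e^bp_j$. Using independent randomization, split $G_j$ into $\lceil e^b\Pr(G_j)\rceil$ equally likely events. Each has probability at most $e^{-b}$, so the claim applies to it with price $p_j$.

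There are at most $N=e^b+(\Lambda+1)/b+1$ events in all, and one of them has $E[xy;G]\ge R_c^*/N$. Taking $b=\ln\Lambda-2\ln\ln\Lambda$ gives $N=(1+o(1))\Lambda/\ln\Lambda$.

*Upper bound.* Let $\lambda=1$ and $n=\lfloor\Lambda\rfloor$. Take $n$ equally likely states

$$(v_i,\mu_i)=(Ve^{i},e^{-i}),\qquad i=1,\dots,n .$$

Then $v_i\mu_i=V$ for all $i$, and $R_c^*/V\to1$ as $V\to\infty$.

Fix any forecast and any price $p\le v_n$, since higher prices sell nothing. Let $j$ be the least index with $v_j\ge p$. Positive sales require some state with $P(q_S,\omega)\ge p$, so $q_S<\mu_j$.

Messages with $q_S\le\mu_j/n$ earn at most $p\mu_j/n\le V/n$ in total. By (2), the other messages earn

$$E[q_SP(q_S,\omega);\,q_S>\mu_j/n].$$

A state $i<j$ contributes at most $\mu_jv_i/n=Ve^{i-j}/n$ to this expectation, and these terms sum to less than $V/n$. A state $i\ge j$ contributes at most $V/n$. It contributes nothing unless $\mu_i>\mu_j/n$, which holds for at most $\ln n+1$ such states. Therefore $R_f^*\le V(\ln n+3)/n$. Letting $V\to\infty$ gives $\Gamma(\Lambda)\le(\ln n+3)/n$. $\square$

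## 4 Conclusion

Advance and spot selling are the two ends of a range of disclosure policies, and policies inside that range can earn much more than either. When valuation and capacity are positively quadrant dependent, a public forecast limits the cost of a fixed price to one quarter of the contingent-pricing revenue, and this bound is exact. With fixed capacity, an optimal forecast conceals differences among ordinary days and pools poor days with the best ones. When high valuations come with low capacity, no constant guarantee survives.

These results assume that the seller observes the state, that it can commit to a forecasting rule, and that customers have no other information about the state before sales close. They concern revenue only. False announcements can sell tickets that go unused, and we have not assessed their effect on welfare.

With two uncertainty sources we have determined the worst case but not the optimal forecast, and Proposition 5 shows that the sources cannot in general be treated separately. Finding that forecast remains open, as does the question of how much private messages add to the $3/4$ guarantee.
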